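# Lipschitz Bandits with Heavy Tails on Average: Gains Need $d+2$ Moments, Losses Need Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Lipschitz bandits with heavy-tailed rewards require a moment bound at each of infinitely many arms. We ask what remains when the bound holds only on average, that is, for the noise of a randomly drawn arm. We determine the minimax regret up to constant factors on every compact metric space and for every reference measure of full support. Gains and losses, which are equally costly under a uniform bound, now behave differently. On $[0,1]^d$, with average moments of order $a$ for the upper tail and $b$ for the lower tail, the minimax regret is $\Theta(T^{1-1/\kappa})$, where
$$\kappa=\max\left\{\frac{a(d+1)}{a-1},\ \frac{d+b}{b-1},\ d+2\right\}.$$
The sub-Gaussian rate therefore survives exactly when $a\ge d+2$ and $b\ge2$. On general spaces, Rényi dimensions of negative order replace the covering dimension. On the cube we also find the optimal rate for every zooming dimension, and attain it with an anytime algorithm that is not told this dimension. Under the usual uniform moment bound, this algorithm attains the known zooming rate without its logarithmic factor. The key tool is an upper confidence bound built from first-passage times.

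## 1. Introduction

In a Lipschitz bandit problem the arms form a metric space $(\mathcal X,\mathcal D)$. Playing $x$ yields an independent reward $y$ with mean $\mu(x)$, where $|\mu(x)-\mu(x')|\le\mathcal D(x,x')$. A learner who plays $x_1,\dots,x_T$ has regret
$$R(T)=\sum_{t=1}^T\Delta(x_t),\qquad \Delta(x)=\mu^*-\mu(x),\qquad \mu^*=\max_x\mu(x).$$
Lu, Wang, Hu and Zhang (2019) studied this problem under the condition
$$\sup_{x\in\mathcal X}\ \mathbb E\big[|y-\mu(x)|^{1+\epsilon}\,\big|\,x\big]\le\text{const},\qquad \epsilon\in(0,1].\tag{1}$$
They obtained regret $\widetilde O(T^{1-1/\kappa})$ with $\kappa=z+1+1/\epsilon$, where $z$ is the zooming dimension, and a lower bound with the same exponent.

Condition (1) permits rare large rewards, but it forbids rare noisy arms. It fails, for example, if the noise scale has a mild singularity at a single unknown point. The natural weakening replaces the supremum by an integral against a probability measure $\pi$, such as the uniform distribution or a logging policy. The assumption then concerns one random variable, the noise of an arm drawn from $\pi$. Since Lipschitz continuity lets the neighbors of a noisy arm stand in for it, one might hope that little is lost. *What is the optimal regret when the moments are bounded only on average over the arms?*

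We answer this question for moment profiles in $L^s(\pi)$, from the average ($s=1$) to the uniform bound ($s=\infty$), and with separate orders $a$ and $b$ for the upper and lower tails. There are three main findings.

- **The side of the tail matters.** Under a uniform bound, the rate depends only on $\min(a,b)$. Under an average bound on $[0,1]^3$, the minimax regret is $\Theta(T^{4/5})$ for $(a,b)=(5,2)$ and $\Theta(T^{7/8})$ for $(a,b)=(2,5)$.
- **The tail selects the dimension.** With an average $(1+\epsilon)$-th moment, the exponent is governed by the Rényi dimension of $\pi$ of order $-1/\epsilon$.
- **Zooming still helps, but the ambient dimension returns.** The table lists special cases of our formula on $[0,1]^d$. Each is tight up to constants.

| Moment assumption | $\kappa$ in $\Theta(T^{1-1/\kappa})$ |
|---|---|
| Uniform, $a=b=1+\epsilon\le 2$ | $z+1+1/\epsilon$ (known up to logarithms) |
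| Average, $a=b=1+\epsilon\le 2$ | $z+1+(d+1)/\epsilon$ |
| Average, $a=b\ge2$ | $z+\max\{1+\frac{d+1}{a-1},\ 2+\frac{2(d-z)}{a}\}$ |

The asymmetry arises because the environment may spend its whole moment budget in one small cell. A cell that hides rare gains looks like any other poor cell, so every cell must be searched as if it held the whole budget. A cell that hides rare losses looks good and attracts samples by itself, so the learner need only pay where the budget was actually spent. To exploit this, we construct a confidence bound whose validity uses only the upper tail, and whose speed adapts to the actual noise with no logarithmic overhead.

## 2. Related Work

### 2.1. Lipschitz Bandits

For light-tailed rewards, Kleinberg (2005) analyzed static discretization. Kleinberg et al. (2008) and Bubeck et al. (2011a) obtained $\widetilde O(T^{(z+1)/(z+2)})$ by adaptive discretization, and the former also treated uniformly bounded third moments. Potfer and Perchet (2026) refine the sub-Gaussian bound to an integral of the gap function, and Feng (2026) adapts to $z$ with few batches. Lu et al. (2019) is the work closest to ours. All of these control the noise at every arm.

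We borrow the device of treating a cell as one arm, by sampling at random inside it, from Bubeck et al. (2011b). Tying the confidence level to the gap in order to avoid logarithms is the idea behind MOSS (Audibert and Bubeck, 2009).

### 2.2. Learning with Heavy-tailed Distributions

Bubeck et al. (2013) introduced robust UCB, and the rare-event lower bound that we adapt. Wei and Srivastava (2021) removed the logarithm for finitely many arms with a common moment bound. Adaptation to unknown moments is studied by Genalti et al. (2024), Genalti and Metelli (2026), and Do and Nguyen (2026). That optimism needs control of the upper tail alone is known from this line of work and from Honda and Takemura (2015). These papers do not consider a moment budget shared by the arms of a metric space.

In regression, Chen and Christensen (2015) give a dimension-dependent moment condition, of order $2+d/\text{smoothness}$, that suffices for optimal sup-norm rates. Estimating a mean through a passage time goes back at least to Dagum et al. (2000), for bounded nonnegative variables. Our analysis also uses the queueing bound of Kingman (1962).

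## 3. Lipschitz Bandits with Heavy Tails on Average

We first fix notation, then give two algorithms with their guarantees, and finally state matching lower bounds.

### 3.1. Preliminaries

Let $\mathcal X$ be compact with diameter $1$, and let $\pi$ be a Borel probability measure with full support. Fix $a,b\in(1,\infty)$ and $s\in[1,\infty]$, with $1/\infty=0$. An *instance* is a measurable family of reward distributions with a $1$-Lipschitz mean $\mu$ such that
$$\|\nu\|_{L^s(\pi)}\le1,\qquad \nu(x)=\mathbb E\big[(y-\mu(x))_+^a+(y-\mu(x))_-^b\,\big|\,x\big].\tag{2}$$
Here $t_\pm=\max(\pm t,0)$. The learner knows $\mathcal X,\pi,a,b,s$, but not $\nu$.

Put $p=\min(a,b)$, $q=\max(a,b)$, $\alpha=1/(a-1)$, and
$$(\beta,\gamma)=\begin{cases}\left(\dfrac p{p-1},\ \dfrac1{p-1}\right),&p\le2,\\[2mm] \left(2,\ \dfrac{p+q-2}{q(p-1)}\right),&p\ge2.\end{cases}$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $a,b$. In statements about the cube they may also depend on $d$ and on the zooming constant $Z$ defined below.

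A *cell* is a Borel set of positive measure. For a finite family $\mathcal C$ of disjoint cells, define
$$\Gamma(\mathcal C)=\max\Big\{\sum_{C\in\mathcal C}v_C^\gamma:\ v_C\ge0,\ \Big\|\sum_Cv_C\mathbb 1_C\Big\|_{L^s(\pi)}\le1\Big\}.$$
By convexity and Hölder's inequality, this equals $\max_C\pi(C)^{-\gamma/s}$ if $\gamma\ge s$, and $\big(\sum_C\pi(C)^{-\gamma/(s-\gamma)}\big)^{1-\gamma/s}$ if $\gamma<s$. Our complexity measure is
$$\Lambda(\mathcal C,r)=r^{-(1+\alpha)}\sum_{C\in\mathcal C}\pi(C)^{-\alpha/s}+r^{-\beta}\,\Gamma(\mathcal C).\tag{3}$$
The first term is the cost of searching every cell for hidden gains. The second is the cost of the noise that is actually present.

An *$r$-packing* is a family of open balls of radius $r$ whose centers are pairwise at least $2r$ apart. Let $\Lambda(r)$ be the supremum of $\Lambda(\mathcal C,r)$ over $r$-packings. It is finite by compactness, nonincreasing in $r$, and at least $r^{-2}$ for $r\le 1$. Define
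$$r_T=\sup\{r\in(0,1]:\Lambda(r)\ge T\}.$$

### 3.2. Warm-up: Static Discretization

To *draw from* a cell $C$ is to play a fresh arm $x\sim\pi(\cdot\mid C)$. The resulting rewards $y_1,y_2,\dots$ are i.i.d., and we denote their mean by $\mu_C$. For an accuracy $\rho\in(0,1]$, set
$$B=2+\big(2^{q+1}\pi(C)^{-1/s}/\rho\big)^{\alpha},\qquad S_k(\theta)=\sum_{i\le k}\min(y_i-\theta,B),$$
$$u_n=\inf\Big\{\theta\in\mathbb R:\ B+\max_{0\le k\le n}S_k(\theta)\le n\rho/32\Big\},\qquad \bar u_n=\min_{k\le n}u_k,\tag{4}$$
with $\inf\varnothing=+\infty$. In words, a level $\theta$ is judged too high once the walk $S_k(\theta)$ has been too slow to set new records.

Given a resolution $r\in(0,1]$, let $\rho_j=2^jr$ for $0\le j\le J=\lfloor\log_2(1/r)\rfloor$. For each $j$, deal the first $n$ rewards of $C$ cyclically into $j+2$ piles. Compute $\bar u$ at accuracy $\rho_j$ in each pile, and let $V_{C,j}(n)$ be the largest of these values. The *index* of $C$ is
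$$U_C(n)=\min_{0\le j\le J}\big(V_{C,j}(n)+\rho_j\big).\tag{5}$$
It is nonincreasing in $n$. We write $U_C$ for its current value.

> **Algorithm 1: Static Discretization with Passage Times, SDPT$(\mathcal C,r,L)$**
>
> For $t=1,\dots,L$:
> 1. Let $C_t^+$ maximize $U_C$ over $\mathcal C$, and let $\mathcal A_t=\{C\in\mathcal C:U_C\ge U_{C_t^+}-3r\}$.
> 2. With probability $1/2$ set $C_t=C_t^+$. Otherwise choose $C_t$ uniformly from $\mathcal A_t$.
> 3. Play $x_t\sim\pi(\cdot\mid C_t)$ and update the index of $C_t$.
>
> Return $(\mathcal A_{\hat t},x_{\hat t})$ for an independent uniform $\hat t\in\{1,\dots,L\}$.

The output is needed only in Section 3.3.

**Theorem 1.** *Let $r=\min(1,2r_T)$ and let $\mathcal C$ be a maximal $r$-packing. Under (2), SDPT$(\mathcal C,r,T)$ satisfies $\mathbb E[R(T)]\lesssim Tr_T$.*

### 3.3. Improved Method: Adaptive Discretization

Now let $\mathcal X=[0,1]^d$, with the $\ell_\infty$ metric and Lebesgue measure. The dyadic cubes of level $h$ have side $2^{-h}$, and we assign their boundaries so that they form nested partitions. Let $N_h$ count the level-$h$ cubes that contain an arm with $\Delta(x)\le6\cdot2^{-h}$. An instance has *zooming dimension at most $z\in[0,d]$, with constant $Z$,* if
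$$N_h\le Z\,2^{zh}\qquad\text{for all }h\ge0.\tag{6}$$

Hidden losses can make a poor cube look optimal for a long time, so it is too expensive to eliminate every poor cube. Our algorithm controls only the number of survivors.

> **Algorithm 2: Adaptive Discretization with Passage Times, ADPT**
>
> Choose any arm $\hat x_0$. In epoch $m=1,2,\dots$, set $\mathcal C_0=\{\mathcal X\}$ and perform stages $h=0,\dots,m$:
> 1. Put $L=\lceil64c_1\Lambda(\mathcal C_h,2^{-h})\rceil$ and $\ell=32(d+2)(m-h+1)$, where $c_1=c_1(a,b)$ is the constant in Lemma 2.
> 2. Replay $\hat x_{m-1}$ for $2^{m-h}\ell L$ rounds.
> 3. Run SDPT$(\mathcal C_h,2^{-h},L)$ independently $\ell$ times, with fresh samples.
> 4. If $h<m$, keep the cube containing $\hat x_{m-1}$ and every cube that lies in more than half of the returned sets. Let $\mathcal C_{h+1}$ consist of their children.
> 5. If $h=m$, let $\hat x_m$ be the arm returned by the first run.

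**Theorem 2.** *Under (2) and (6), ADPT satisfies $\mathbb E[R(T)]\lesssim T^{1-1/\kappa(z)}$ for every $T$, where*
$$\kappa(z)=\max\Big\{z+1+\alpha+\frac{\alpha d}s,\ \ \beta+\frac{\gamma d}s+\Big(1-\frac\gamma s\Big)_+z\Big\}.\tag{7}$$
*The algorithm does not use $T$, $z$ or $Z$.*

**Remark.** For $s=\infty$ and $a=b=1+\epsilon\le2$, the bound is $O(T^{(z\epsilon+1)/(z\epsilon+\epsilon+1)})$. This is the rate of Lu et al. (2019), without the logarithmic factor and without knowledge of the horizon. Their theorem is broader in other respects: it holds with high probability on general metric spaces, and its zooming number counts only an annulus of near-optimal arms. Condition (6) counts all near-optimal arms, as in Bubeck et al. (2011a).

### 3.4. Lower Bound

**Theorem 3.** *Fix $T\ge1$ and any algorithm.*

*(i) For every $(\mathcal X,\mathcal D,\pi)$, some instance satisfying (2) has $\mathbb E[R(T)]\gtrsim Tr_T$.*

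*(ii) On the cube, for every $z\in[0,d]$, some instance satisfying (2) and (6) with $Z=4\cdot51^d$ has $\mathbb E[R(T)]\gtrsim T^{1-1/\kappa(z)}$.*

Thus the minimax regret is $\asymp Tr_T$, with constants independent of the space, the measure and $s$. We record two consequences for the average bound.

**Corollary 1.** *On $[0,1]^d$ with $s=1$, the minimax regret is $\asymp T^{1-1/\kappa}$, where*
$$\kappa=\max\Big\{\frac{a(d+1)}{a-1},\ \frac{d+b}{b-1},\ d+2\Big\}.$$
*It is of order $T^{(d+1)/(d+2)}$ if and only if $a\ge d+2$ and $b\ge2$.*

Indeed, (6) always holds with $z=d$. The first term of (7) is then $a(d+1)/(a-1)$, and the second is $\max\{d+2,(d+p)/(p-1)\}$. Replacing $p$ by $b$ does not change the overall maximum.

For $\vartheta<0$, the Rényi dimension of $\pi$ (Hentschel and Procaccia, 1983), in its packing form, is
$$D_\vartheta=\lim_{r\to0}\frac{\log\sup_{\mathcal C}\sum_{C\in\mathcal C}\pi(C)^\vartheta}{(1-\vartheta)\log(1/r)},$$
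where $\mathcal C$ ranges over $r$-packings.

**Corollary 2.** *Let $s=1$ and $a=b=1+\epsilon\le2$. If $D_{-1/\epsilon}$ exists and is finite, the minimax regret is $T^{1-1/\kappa+o(1)}$ with*
$$\kappa=(1+1/\epsilon)(1+D_{-1/\epsilon}).$$

Here $\alpha=\gamma=\beta-1=1/\epsilon\ge1$, so the first term of (3) dominates the second, and $\Lambda(r)=r^{-\kappa+o(1)}$.

**Remark.** Randomization is necessary whenever $\pi$ has no atoms. Let $x_1,\dots,x_T$ be the arms that a deterministic algorithm plays when all rewards are zero. One endpoint $e$ of a diameter satisfies $\sum_t\mathcal D(x_t,e)\ge T/2$. Take $\mu=-\mathcal D(\cdot,e)$. Let each $x_t$ pay $2T\mu(x_t)$ with probability $1/(2T)$ and zero otherwise, and let all other arms be noiseless. Then (2) holds and $\mathbb E[R(T)]\ge T/4$.

## 4. Analysis

Besides Wald's identity and Hoeffding's inequality, we use three standard facts.

- **Maximal inequality.** If $\sigma_j$ are the partial sums of i.i.d. nonnegative variables, then $\Pr(\sup_j\sigma_j/j>\lambda)\le\mathbb E[\sigma_1]/\lambda$. This is Doob's inequality for the reverse martingale $\sigma_j/j$.
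- **Kingman's bound** (Kingman, 1962). A random walk started at $0$, whose i.i.d. increments have mean $-\lambda<0$ and variance $v$, has expected supremum at most $v/(2\lambda)$.
- **Bretagnolle–Huber inequality** (Lattimore and Szepesvári, 2020, Theorem 14.2). For every event $A$, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

### 4.1. Proof of Theorem 1

For a draw from $C$, put $\xi=y-\mu_C$ and
$$\nu_C=2^{q-1}\Big(1+\frac1{\pi(C)}\int_C\nu\,d\pi\Big)\ge1.$$
Since $|\mu(x)-\mu_C|\le1$, both $\mathbb E[\xi_+^a]$ and $\mathbb E[\xi_-^b]$ are at most $\nu_C$. By (2) and Jensen's inequality, $\|\sum_C\nu_C\mathbb 1_C\|_{L^s(\pi)}\le2^q$ for any family of disjoint cells. Hence
$$\nu_C\le2^q\pi(C)^{-1/s},\qquad\sum_{C\in\mathcal C}\nu_C^\gamma\le2^{q\gamma}\,\Gamma(\mathcal C).\tag{8}$$

The first lemma shows that (4) is valid at all times simultaneously, and that its speed adapts to the unknown $\nu_C$.

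**Lemma 1.** *(i) For $w\in[\rho,2]$, we have $\Pr(\inf_nu_n<\mu_C-w)\le\rho/(8w)$.*

*(ii) The time $\tau=\min\{n:u_n\le\mu_C+\rho\}$ satisfies*
$$\mathbb E[\tau]\lesssim n_C(\rho):=\pi(C)^{-\alpha/s}\rho^{-(1+\alpha)}+\nu_C^\gamma\rho^{-\beta}.$$

*Proof.* (i) Take $\theta=\mu_C-w$. The increments of $S_k=S_k(\theta)$ are $\min(\xi+w,B)$. By (8) and the choice of $B$, their mean is
$$w-\mathbb E(\xi+w-B)_+\ge w-\nu_C(B-2)^{1-a}\ge w-\rho/2\ge w/2.$$
Let $\sigma_0=0$, and let $\sigma_j$ be the first $k>\sigma_{j-1}$ with $S_k\ge S_{\sigma_{j-1}}+B$. Since $S_{\sigma_1\wedge n}\le2B$, Wald's identity and monotone convergence give $\mathbb E[\sigma_1]\le4B/w$. The differences $\sigma_j-\sigma_{j-1}$ are i.i.d.

Suppose $u_n<\theta$. Each $S_k(\cdot)$ is nonincreasing, so the inequality in (4) holds at $\theta$. Choose $j$ with $\sigma_{j-1}\le n<\sigma_j$. Then
$$jB\le B+S_{\sigma_{j-1}}\le n\rho/32<\sigma_j\rho/32.$$
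Thus $\sup_j\sigma_j/j>32B/\rho$. By the maximal inequality, this has probability at most $\rho/(8w)$.

(ii) Let $M=\sup_{k\ge0}S_k(\mu_C+\rho)$. By (4), $\tau\le1+32(B+M)/\rho$. Since $B\lesssim\pi(C)^{-\alpha/s}\rho^{-\alpha}$, it suffices to show
$$\mathbb E[M]\lesssim B+\nu_C^\gamma\rho^{1-\beta}.\tag{9}$$

Suppose first that $p\ge2$. Of $\xi_+$ and $\xi_-$, let $\xi'$ be the one with moment order $p$ and $\xi''$ the other. Since $\xi$ is centered, $\mathbb E\xi'=\mathbb E\xi''\le\nu_C^{1/q}$. Hölder's inequality gives
$$\mathbb E[\xi'^2]\le(\mathbb E\xi')^{\frac{p-2}{p-1}}(\mathbb E[\xi'^p])^{\frac1{p-1}}\le\nu_C^\gamma,\qquad \mathbb E[\xi''^2]\le\nu_C^{2/q}\le\nu_C^\gamma.$$
The increments of the walk are at most $\xi-\rho$, so Kingman's bound yields $\mathbb E[M]\le\nu_C^\gamma/\rho$.

If $p<2$, we use $\mathbb E|\xi|^p\le2\nu_C$. Let $W=\max\{B+\rho,(4\nu_C/\rho)^\gamma\}$, and let $\zeta$ be $\xi$ clipped to $[-W,W]$. The increments are at most $\zeta-\rho$, and
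$$\mathbb E\zeta\le2\nu_CW^{1-p}\le\rho/2,\qquad\mathbb E[\zeta^2]\le2\nu_CW^{2-p}\le W\rho/2.$$
Kingman's bound gives $\mathbb E[M]\le W/2$. This implies (9), because $\gamma=\beta-1$. ∎

From now on, regard each cell as carrying an infinite sequence of draws, revealed one at a time. Define
$$G_C=\min\big\{1,(\mu_C-\inf_nU_C(n))_+\big\},\qquad\tau_{C,j}=\min\{n:U_C(n)\le\mu_C+2\rho_j\}.$$

**Lemma 2.** *We have $\Pr(G_C>0)\le1/56$ and $\mathbb E[G_C]\le r$. Moreover, for a constant $c_1=c_1(a,b)$,*
$$\sum_{C\in\mathcal C}\sum_{j=0}^J2^j\,\mathbb E[\tau_{C,j}]\le c_1\Lambda(\mathcal C,r).$$

*Proof.* Let $w\in[0,1)$. If $G_C>w$, then for some $j$ the bounds of all $j+2$ piles fall below $\mu_C-w-\rho_j$. These piles are independent, so Lemma 1(i) gives
$$\Pr(G_C>w)\le\sum_{j\ge0}8^{-(j+2)}\Big(\frac{\rho_j}{\rho_j+w}\Big)^{2}.$$
Setting $w=0$ proves the first claim. Integrating over $w$ gives $\mathbb E[G_C]\le\sum_j8^{-(j+2)}\rho_j\le r$.

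Next, $\tau_{C,j}$ is at most $j+2$ times the sum of the times $\tau$ of its $j+2$ piles. By Lemma 1(ii) and $\beta\ge2$,
$$2^j\,\mathbb E[\tau_{C,j}]\lesssim(j+2)^2\,2^jn_C(\rho_j)\le(j+2)^2\,2^{-j\min(\alpha,1)}n_C(r).$$
Sum over $j$ and $C$, and apply (8). ∎

**Lemma 3.** *Consider SDPT$(\mathcal C,r,L)$ and fix a cell $C^\circ\in\mathcal C$.*

*(i) We have $\mathbb E\sum_{t\le L}(\mu_{C^\circ}-\mu(x_t))\le6rL+4c_1r\Lambda(\mathcal C,r)$.*

*(ii) Suppose $\mu_{C^\circ}\ge\mu^*-r$ and $L\ge64c_1\Lambda(\mathcal C,r)$. With probability at least $7/8$, the returned set contains $C^\circ$, and at least half of its cells satisfy $\mu_C\ge\mu^*-6r$.*

*Proof.* (i) Let $o_t=\min\{1,(U_{C_t}-\mu_{C_t}-2r)_+\}$, evaluated before the draw in round $t$. We have $U_{C_t}\ge U_{C^\circ}-3r$, and any two means differ by at most $1$. Therefore
$$\mu_{C^\circ}-\mu_{C_t}\le G_{C^\circ}+5r+o_t.$$
If $o_t>0$, take the largest $j\le J$ with $U_{C_t}>\mu_{C_t}+2\rho_j$. Then $C_t$ has been drawn fewer than $\tau_{C_t,j}$ times. Also $o_t\le4\rho_j$, by maximality if $j<J$, and because $\rho_J>1/2$ if $j=J$. Hence
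$$\sum_to_t\le4r\sum_C\sum_j2^j\tau_{C,j}.$$
The claim follows from Lemma 2 and $\mathbb E[\mu(x_t)]=\mathbb E[\mu_{C_t}]$.

(ii) Call a cell *settled* if $U_C\le\mu_C+2r$. Call round $t$ *bad* if $C_t^+$ is unsettled or more than half of $\mathcal A_t$ is unsettled. In a bad round, an unsettled cell is drawn with conditional probability at least $1/4$. There are at most $\sum_C\tau_{C,0}$ such draws in total. So $\hat t$ is bad with probability at most $4c_1\Lambda(\mathcal C,r)/L\le1/16$.

With probability at least $1-1/16-1/56>7/8$, round $\hat t$ is not bad and $G_{C^\circ}=0$. In that round,
$$\mu^*-r\le U_{C^\circ}\le U_{C^+_{\hat t}}\le\mu^*+2r,$$
so $C^\circ\in\mathcal A_{\hat t}$. Every settled $C\in\mathcal A_{\hat t}$ has $\mu_C\ge U_{C_{\hat t}^+}-5r\ge\mu^*-6r$. ∎

We can now prove the theorem. If $2r_T>1$, use $R(T)\le T$. Otherwise $\Lambda(\mathcal C,r)<T$. By maximality of the packing, an optimal arm lies within $2r$ of some center, and the corresponding ball has mean at least $\mu^*-3r$. Lemma 3(i) gives $\mathbb E[R(T)]\le(9+4c_1)rT$. ∎

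### 4.2. Proof of Theorem 2

Write $\kappa=\kappa(z)\ge2$, fix an optimal arm $x_*$, and let the algorithm run forever. Let $\mathbb E_m$ and $\Pr_m$ be conditional on the history before epoch $m$.

For a family $\mathcal C$ of level-$h$ cubes,
$$\Lambda(\mathcal C,2^{-h})=|\mathcal C|\,2^{h(1+\alpha+\alpha d/s)}+|\mathcal C|^{(1-\gamma/s)_+}\,2^{h(\beta+\gamma d/s)}.\tag{10}$$
Consider a run in stage $h$, and condition on the history before it. For any arm $x$ covered by $\mathcal C_h$, Lemma 3(i) bounds the expected regret of the run by
$$L\big(\Delta(x)+8\cdot2^{-h}\big).\tag{11}$$
This always applies to $x=\hat x_{m-1}$.

**Step 1: the survivors.** Say that stage $h<m$ *succeeds* if $\mathcal C_{h+1}$ covers $x_*$ and $|\mathcal C_{h+1}|\le9\cdot2^dN_h$.

Suppose $\mathcal C_h$ covers $x_*$. Call a run *good* if its returned set contains the cube of $x_*$ and has at most $2N_h$ elements. By Lemma 3(ii), each run is good with probability at least $7/8$. By Hoeffding's inequality, at least $3\ell/4$ runs are good, except with probability $e^{-\ell/32}$.

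In that case the cube of $x_*$ is kept. Moreover, each cube kept by the vote lies in more than $\ell/4$ good outputs, so there are at most $8N_h$ such cubes. Adding the cube of $\hat x_{m-1}$ gives at most $9N_h$, and the stage succeeds.

Let $F$ be the first stage that fails, with $F=\infty$ if there is none. We have shown
$$\Pr\nolimits_m(F=f)\le2^{-(d+2)(m-f+1)}\quad(0\le f<m),\qquad\text{and so}\quad\Pr\nolimits_m(F<\infty)\le1/56.\tag{12}$$

**Step 2: the length of an epoch.** If $h\le F$, then $|\mathcal C_h|\lesssim2^{zh}$ by (6). If $F=f<h$, then
$$|\mathcal C_h|\le2^{d(h-f)}|\mathcal C_f|\lesssim2^{d(m-f)}2^{zh}.$$
With (12), this gives $\mathbb E_m|\mathcal C_h|\lesssim2^{zh}$. Expression (10) is concave in $|\mathcal C|$, so $\mathbb E_m\Lambda(\mathcal C_h,2^{-h})\lesssim2^{\kappa h}$. The length $T_m$ of the epoch therefore satisfies
$$\mathbb E_m[T_m]\lesssim\sum_{h\le m}2^{m-h}(m-h+1)2^{\kappa h}\lesssim2^{\kappa m}.\tag{13}$$

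**Step 3: the replayed arm.** The arm $\hat x_m$ is a uniformly chosen play of a run in stage $m$. Apply (11) with $x=x_*$ if $F=\infty$, and with $x=\hat x_{m-1}$ otherwise. This gives
$$\mathbb E_m[\Delta(\hat x_m)]\le8\cdot2^{-m}+\Delta(\hat x_{m-1})/56.$$
By induction, $\mathbb E[\Delta(\hat x_m)]\le9\cdot2^{-m}$.

**Step 4: the regret.** Let $Y_m\le\min(T,T_m)$ count the replay rounds of epoch $m$ among the first $T$ rounds. They cost $Y_m\Delta(\hat x_{m-1})$.

If the runs of stage $h$ begin by time $T$, all $2^{m-h}\ell L$ replay rounds of that stage are counted in $Y_m$. By (11), the conditional expected regret of these runs, even when carried to completion, is at most
$$\ell L\big(\Delta(\hat x_{m-1})+8\cdot2^{-h}\big)\le2^{m-h}\ell L\big(\Delta(\hat x_{m-1})+8\cdot2^{-m}\big).$$
Epoch $m$ therefore contributes to $\mathbb E[R(T)]$ at most
$$\mathbb E\Big[\big(2\Delta(\hat x_{m-1})+8\cdot2^{-m}\big)\,\mathbb E_m[Y_m]\Big]\lesssim2^{-m}\min(T,2^{\kappa m}),$$
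by (13) and Step 3. The sum over $m$ is geometric on both sides of $2^m=T^{1/\kappa}$, and is $\lesssim T^{1-1/\kappa}$. ∎

### 4.3. Proof of Theorem 3

Both parts follow from one construction.

**Lemma 4.** *Let $r\le1/8$, and let $\mathcal C$ be an $r$-packing with at least two balls and center set $E$. For every algorithm, there is an instance satisfying (2) and $\Delta(x)\ge\mathcal D(x,E)/4$ on which*
$$\mathbb E[R(T)]\gtrsim r\min\{T,\Lambda(\mathcal C,r)\}.$$

*Proof.* We first construct distributions $Q_{C,\delta}$ with mean $\delta\in[0,r/2]$, and numbers $k_C$, such that
$$\mathrm{KL}(Q_{C,0}\|Q_{C,\delta})\le1/k_C,\qquad\sum_Ck_C\gtrsim\Lambda(\mathcal C,r).\tag{14}$$
Below, the *moment* of a distribution means the centered quantity $\nu$ in (2).

*Case A: the first term of (3) is at least the second.* Let $H=(\pi(C)^{1/s}r)^{-\alpha}\ge1$, and let $Q_{C,\delta}$ be the law of $H\cdot\mathrm{Ber}(\delta/H)$. The divergence is $-\log(1-\delta/H)\le r/H$, so (14) holds with $k_C=H/r$. The moment is zero when $\delta=0$, and is always at most
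$$\delta H^{a-1}+\delta^b\le\pi(C)^{-1/s}.$$

*Case B: the second term is larger.* Take a maximizer in the definition of $\Gamma(\mathcal C)$ and add $1$ to each coordinate. This gives numbers $v_C\ge1$ with $\|\sum_Cv_C\mathbb 1_C\|_{L^s(\pi)}\le2$ and $\sum_Cv_C^\gamma\ge\Gamma(\mathcal C)$. For each $C$, put
$$(g,H)=\begin{cases}\big(r,\ (v_C/(8r))^{1/(p-1)}\big),&p<2,\\[1mm] \big(v_C^{1/q}/8,\ v_C^{(1-1/q)/(p-1)}\big),&p\ge2.\end{cases}$$
In both cases,
$$r\le g\le H/3,\qquad2gH^{p-1}+(2g)^q\le v_C/2,\qquad gH/r^2\gtrsim v_C^\gamma r^{-\beta}.$$
Let $\varsigma=1$ if $a\le b$, and $\varsigma=-1$ otherwise. Let $Q_{C,\delta}$ be the law of
$$\varsigma\big(H\cdot\mathrm{Ber}(\lambda_\delta)-g\big),\qquad\lambda_\delta=(g+\varsigma\delta)/H.$$
Its mean is $\delta$. Also $H\lambda_\delta\in[g/2,3g/2]$ and $\lambda_\delta\le1/2$. The jump of size $H$ points toward the tail of order $p$, so the moment is at most $2gH^{p-1}+(2g)^q\le v_C/2$. Bounding the divergence by the $\chi^2$ divergence gives
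$$\mathrm{KL}(Q_{C,0}\|Q_{C,\delta})\le\frac{(\delta/H)^2}{\lambda_\delta(1-\lambda_\delta)}\le\frac{r^2}{gH}.$$
So (14) holds with $k_C=gH/r^2$.

*The instances.* Number the balls $C_0,\dots,C_K$, with centers $e_0,\dots,e_K$, so that $k_{C_0}$ is smallest. Then $k:=\sum_{i\ge1}k_{C_i}\gtrsim\Lambda(\mathcal C,r)$. Define
$$f_i=(r-\mathcal D(\cdot,e_i))_+,\qquad\mu_0=\frac{f_0-\mathcal D(\cdot,E)}4,\qquad\mu_i=\mu_0+\frac{f_i}2\quad(i\ge1).$$
These means are $1$-Lipschitz.

In instance $0$, an arm $x\in C_j$ pays $\mu_0(x)$ plus a sample of $Q_{C_j,0}$, and arms outside the balls pay $\mu_0(x)$. Instance $i\ge1$ differs only on $C_i$, where it uses $Q_{C_i,f_i(x)/2}$. Its mean is $\mu_i$. Condition (2) holds in Case A because at most one ball is noisy, and in Case B because $\nu\le\frac12\sum_Cv_C\mathbb 1_C$.

Since $f_0+f_i\le r$ for $i\ge1$, in every instance $i\ge0$ we have
$$\mu_i(e_i)-\mu_i(x)\ge\tfrac14\big(r-f_i(x)+\mathcal D(x,E)\big).$$
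Thus $e_i$ is optimal, $\Delta\ge\mathcal D(\cdot,E)/4$, and every arm outside $C_i$ has gap at least $r/4$.

*The change of measure.* Let $R_i$ be the expected regret in instance $i$, and let $X_i$ be the number of plays in $C_i$. If $R_0>rk/4$, we are done. Otherwise $\sum_{i\ge1}\mathbb E_0[X_i]\le k$, so some $i\ge1$ has $\mathbb E_0[X_i]\le k_{C_i}$. By (14) and the chain rule, the divergence between the laws of the history in instances $0$ and $i$ is at most $1$. The Bretagnolle–Huber inequality gives
$$R_0+R_i\ge\frac{rT}8\Big(\Pr\nolimits_0(X_i>T/2)+\Pr\nolimits_i(X_i\le T/2)\Big)\ge\frac{rT}{16e}.\qquad∎$$

**Part (i).** Take $r=r_T/8$. Then $\Lambda(r)\ge T$, so some $r$-packing has $\Lambda(\mathcal C,r)\ge T/2$. If it has only one ball, add a second whose center is at distance at least $1/2$. This is possible because the diameter is $1$, and it can only increase $\Lambda(\mathcal C,r)$. Now apply Lemma 4.

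**Part (ii).** Let $m=3+\lceil(\log_2T)/\kappa(z)\rceil$ and $r=2^{-m-1}$. Starting from $\mathcal X$, for $h=1,\dots,m$ select $2^{\lceil zh\rceil-\lceil z(h-1)\rceil}\le2^d$ children of each selected cube of level $h-1$. Let $E$ consist of the centers of the $2^{\lceil zm\rceil}$ selected cubes of level $m$. If $z=0$, add the center of one more level-$m$ cube.

The balls of radius $r$ around $E$ form an $r$-packing $\mathcal C$, and each has measure $2^{-md}$. By (10), $\Lambda(\mathcal C,r)\ge2^{m\kappa(z)}\ge T$. Lemma 4 gives an instance with expected regret $\gtrsim rT\gtrsim T^{1-1/\kappa(z)}$.

It remains to check (6). For every $h\ge0$, the set $E$ meets at most $4\cdot2^{zh}$ cubes of level $h$. An arm with gap at most $6\cdot2^{-h}$ lies within $24\cdot2^{-h}$ of $E$. Hence $N_h\le4\cdot51^d\,2^{zh}$. ∎

## 5. Conclusion and Future Work

We have determined, up to constants, the minimax regret of Lipschitz bandits whose noise moments are bounded only in an integrated sense. Averaging over the arms separates gains from losses and makes the relevant notion of dimension depend on the tail. On $[0,1]^d$, finite variance on average suffices for losses to leave the sub-Gaussian rate intact, while gains require $d+2$ moments.

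Our guarantees are in expectation and assume that $a$, $b$, $s$ and $\pi$ are known. Three questions remain: the optimal high-probability regret, a zooming theorem for general reference measures, and a version of the passage-time index that does not store past rewards.
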